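\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\RS}{\mathcal{S}}
\newcommand{\Np}{\mathbb{N}^{+}}
\newcommand{\tup}[1]{\langle #1\rangle}
\newcommand{\p}[1]{\mathit{#1}}
\newcommand{\naf}{\mathit{not}\;}
\newcommand{\lra}{\leftarrow}
\newcommand{\ttc}{\mathrm{tt}}
\newcommand{\eop}{\hfill$\Box$}
\newcommand{\pf}{\smallskip\noindent Proof: }

\begin{document}

\title{The Data Complexity of Repair Existence for Views over
Indefinite Databases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
This paper determines how hard it is to decide whether a view-update
request over a database with nulls has a repair. We use the framework of
Caroprese, Trubitsyna, Truszczy\'nski and Zumpano, in which the view and
the integrity constraints are fixed, and the constraints have no
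existential quantifiers in their consequents. For acyclic Horn views,
they placed the existence of \emph{constrained} repairs in $\Sigma^P_3$
and conjectured that this bound is tight. We prove the conjecture. We
then give matching upper and lower bounds for recursive Horn views,
stratified views and arbitrary safe Datalog$^\neg$ views. The existence
of a repair is $\Sigma^0_1$-complete for all three classes. The existence
of a \emph{relevant} repair is complete for $\Pi^0_1$, $\Pi^1_1$ and
$\Pi^1_2$, respectively, and the existence of a constrained repair is
complete for the truth-table closures of these classes. Each lower bound
needs just one integrity constraint. The bounds in the analytical
hierarchy rely on infinite possible worlds, which the framework allows.
\end{abstract}

\section{Introduction}

A user who sees a database through a view states the changes she wants in
terms of that view. The system has to find a change to the stored
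relations that has the requested effect, and there are usually many.
Null values help, as they let the system leave open what the request does
not determine.

\begin{example}\label{ex:intro}
Suppose the only stored fact is $\p{works}(\p{ann},\p{sales})$, the view
is
\[
\p{paid}(X)\lra \p{works}(X,Y),\p{budget}(Y,Z),
\]
and the user wants $\p{paid}(\p{ann})$ to hold. We can insert
$\p{budget}(\p{sales},\bot)$, where $\bot$ is the null value. We can also
insert $\p{works}(\p{ann},\p{ann})$ and $\p{budget}(\p{ann},\bot)$.
Neither update invents a constant. However, the second one uses
$\p{ann}$ as a department for no reason: any other definite constant
would serve in those two places. In the first update, $\p{sales}$ cannot
be replaced.\eop
\end{example}

Caroprese et al.~\cite{CTTZ12} turned these distinctions into a hierarchy
of notions. An update that achieves the request is a \emph{weak repair},
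and one that does so with minimal change is a \emph{repair}. A (weak)
repair is \emph{relevant} if it uses no new symbols. A relevant (weak)
repair is \emph{constrained} if no substitution for some occurrences of
one of its constants achieves the request, too.

They studied the data complexity of the existence of such updates for
acyclic Horn views. They showed that the problem is NP-complete for
repairs, $\Sigma^P_2$-complete for relevant repairs, and in $\Sigma^P_3$
for constrained repairs. They conjectured that the last bound is tight,
and asked for an extension of the analysis to recursive Horn views and to
stratified views. They also expected that their co-NP bound for deciding
the falsity of an atom, the one step in recognizing weak repairs that
requires acyclicity, would continue to hold with recursion.

We answer these questions. The main difficulty in the lower bounds is that
a repair may rewrite the whole database. In particular, it may delete or
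instantiate the nulls on which a reduction depends, and a request cannot
demand that a fact stay unknown. For constrained repairs there is a second
difficulty. On a negative instance, one has to find a replaceable constant
in \emph{every} relevant weak repair, however it combines nulls and
exceptions.

Our contributions are the following. They concern data complexity, for the
class of integrity constraints used in \cite{CTTZ12}. First, we prove that
the existence of constrained repairs for acyclic Horn views is
$\Sigma^P_3$-complete, even if the initial database is empty, the request
is positive and there is one constraint. Second, we determine the exact
degrees of unsolvability of all the existence problems for Horn,
stratified and arbitrary views. The lower bounds use one functional
dependency, and those in the analytical hierarchy use infinite possible
worlds. As a consequence, the falsity of an atom is undecidable for a
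fixed recursive Horn view. Third, we show that for Horn views without
built-in relations, our lower bounds for relevant and constrained repairs
do need an integrity constraint (in the case of $\Sigma^P_3$-hardness,
unless the polynomial hierarchy collapses). Sections
\ref{sec:db}--\ref{sec:vu} recall the framework, Section \ref{sec:cx}
states the results, and Section \ref{sec:disc} relates them to earlier
work. All proofs are collected in the appendix.

\section{Indefinite Databases}\label{sec:db}

The notions in this section and the next two come from \cite{CTTZ12}.
There are finitely many predicates, each either \emph{base} or
\emph{derived}. The constants are the null $\bot$ and the elements of
$\Np=\{1,2,\ldots\}$, written in binary. The built-in relations are $=$
and $\leq$ on $\Np$. A \emph{fact} is a ground atom. It is
\emph{definite} if $\bot$ does not occur in it. We write $a\preceq b$ if
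the fact $b$ is obtained from $a$ by replacing zero or more occurrences of
$\bot$ with constants, independently of each other. If $b$ is also
definite, it is an \emph{instance} of $a$.

\begin{definition}
A \emph{database} is a pair $\I=\tup{D,E}$ of finite sets of base facts;
the members of $E$ are called \emph{exceptions}. The database
\emph{admits} a definite fact $g$ if $g\in D$, or if $g$ is an instance of
some fact in $D$ and of no fact in $E$. A \emph{(possible) world} of $\I$
is a set of admitted facts that contains an instance of every fact in
$D$.\eop
\end{definition}

This is an unfolding of Definitions 1--3 in \cite{CTTZ12}. As there,
worlds may be infinite. A fact $a$ \emph{holds} in a set $M$ of definite
facts if $M$ contains an instance of $a$.

An \emph{update action} $+a^D$, $-a^D$, $+a^E$ or $-a^E$ inserts the base
fact $a$ into, or deletes it from, the indicated component. An
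\emph{update} is a finite set $U$ of actions that does not insert and
delete the same fact in the same component. The result of executing $U$ on
$\I$ is denoted by $\I\circ U$.

\section{Indefinite Deductive Databases}\label{sec:ddb}

We use the integrity constraints for which the complexity results of
\cite{CTTZ12} were obtained. They are sentences
\begin{equation}\label{eq:ic}
\exists X\,\forall Y\,(A_1\land\dots\land A_k\rightarrow
B_1\lor\dots\lor B_m),
\end{equation}
where $X$ and $Y$ are possibly empty tuples of variables, the $A_i$ and
$B_j$ are null-free atoms over base and built-in predicates, and each
variable appears in some $A_i$ with a base predicate. Quantifiers range
over $\Np$. For a finite set $\eta$ of constraints, a \emph{world of}
$\tup{\I,\eta}$ is a world of $\I$ that satisfies $\eta$. If there is one,
$\tup{\I,\eta}$ is \emph{consistent}.

A \emph{view} is a null-free Datalog$^\neg$ program $P$ with derived
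predicates in the heads of its rules, under the answer-set semantics
\cite{GL88}. It must be \emph{safe}: every variable of a rule appears in a
positive body atom that is not built-in. A view is \emph{Horn} if it has
no negation, and \emph{acyclic} if it has no recursion.

\begin{definition}
A \emph{deductive database} is a triple $\D=\tup{\I,\eta,P}$. It is
\emph{consistent} if $\tup{\I,\eta}$ is consistent and $P\cup W$ has an
answer set for each world $W$ of $\tup{\I,\eta}$. A fact is \emph{true} in
$\D$ if it holds in all these answer sets, \emph{false} if it holds in
none, and \emph{unknown} otherwise.\eop
\end{definition}

Truth values in $\tup{\I,\eta}$ are those for the empty view. They are
ordered by $\p{false}<\p{unknown}<\p{true}$.

\section{View Updating}\label{sec:vu}

A \emph{request} is a pair $\RS=(\RS_t,\RS_f)$ of disjoint finite sets of
facts. It is \emph{positive} if $\RS_f=\emptyset$. Let us fix
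$\D=\tup{\I,\eta,P}$ and $\RS$. We call a set $W$ of definite base facts
\emph{good} if $P\cup W$ has an answer set and, in each of its answer
sets, all facts of $\RS_t$ and no facts of $\RS_f$ hold.

\begin{definition}
An update $U$ is a \emph{weak repair} if $\tup{\I\circ U,\eta}$ is
consistent and all its worlds are good. A symbol is \emph{relevant} if it
is $\bot$ or appears in $\D$ or $\RS$. An update is \emph{relevant} if all
its constants and predicates are.\eop
\end{definition}

Thus, as in Section 5 of \cite{CTTZ12}, the repaired deductive database
has to be consistent. Let $\p{NC}(U)$ be the set of constants of $U$ that
are not relevant. For a base fact $a$, let $v(a)$ and $v_U(a)$ be its
truth values in $\tup{\I,\eta}$ and $\tup{\I\circ U,\eta}$.

\begin{definition}
For weak repairs $U$ and $V$, we write $U\sqsubseteq V$ if
$\p{NC}(U)\subsetneq\p{NC}(V)$, or if $\p{NC}(U)=\p{NC}(V)$ and each base
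fact $a$ satisfies:\footnote{If $\tup{\I,\eta}$ is inconsistent, every
fact is both true and false in it, and (1) and (2) both apply. Our lower
bounds use consistent initial databases only.}
\begin{enumerate}
\item $v_U(a)\geq v_V(a)$, when $v(a)=\p{true}$;
\item $v_U(a)\leq v_V(a)$, when $v(a)=\p{false}$;
\item $v_U(a)\in\{\p{unknown},v_V(a)\}$, when $v(a)=\p{unknown}$.
\end{enumerate}
We write $U\sqsubset V$ if $U\sqsubseteq V$ but not $V\sqsubseteq U$. A
(relevant) weak repair $U$ is a \emph{(relevant) repair} if no (relevant)
weak repair $V$ satisfies $V\sqsubset U$.\eop
\end{definition}

Only finitely many weak repairs lie below a given one. Hence, a (relevant)
repair exists exactly when a (relevant) weak repair does
\cite[Proposition 2]{CTTZ12}.

\begin{definition}\label{def:con}
A \emph{variant} of an update $U$ is an update obtained by choosing a
constant $a\neq\bot$ and replacing a non-empty set of its occurrences in
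$U$ with one constant $b\neq a$, possibly $\bot$. A relevant (weak) repair
is \emph{constrained} if none of its variants is a weak repair.\eop
\end{definition}

This is Definition 14 of \cite{CTTZ12}. In the proofs of that paper, a
constrained repair is understood to be a $\sqsubseteq$-minimal member of
the class of constrained weak repairs. Such a member exists exactly when a
constrained weak repair does. Under the definition as stated, the two
existence questions differ.

\begin{example}
Let $\I$ be empty, $\eta=\{q\land p(2)\rightarrow\p{false}\}$,
$P=\{t\lra p(1);\ t\lra p(2)\}$ and $\RS=(\{t\},\emptyset)$. Then
$\{+p(1)^D,+q^D\}$ is a constrained weak repair. Every weak repair that
contains $+q^D$ lies strictly above $\{+p(1)^D\}$. Every other weak repair
contains $+p(i)^D$ for some $i\in\{1,2\}$, and is not constrained. Indeed,
if it contains $-p(3-i)^D$, we can put a new constant in that action, and
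otherwise we can change $+p(i)^D$ to $+p(3-i)^D$. So, there is no
constrained repair.\eop
\end{example}

We prove all bounds both for constrained weak repairs and for constrained
repairs in the sense of Definition \ref{def:con}. Consequently, they hold
under either reading.

\section{Complexity}\label{sec:cx}

The predicates, $\eta$ and $P$ are fixed, and the input consists of $\I$
and $\RS$. Our first theorem proves the conjecture that accompanies
Theorem 4 of \cite{CTTZ12}.

\begin{theorem}\label{th:sigma3}
For every $\eta$ and every acyclic Horn view, the existence of a
constrained weak repair and the existence of a constrained repair are in
$\Sigma^P_3$. The same is true for every Horn view if requests are
positive. For some acyclic Horn view without built-ins and the single
constraint
\begin{equation}\label{eq:dom}
\forall A,V\,(\p{val}(A,V)\rightarrow V=1\lor V=2),
\end{equation}
both problems are $\Sigma^P_3$-complete, even if $\I$ is empty and the
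request is positive.\eop
\end{theorem}

In the reduction, the three blocks of quantifiers correspond to the choice
of a repair, of the occurrences to replace, and of a world of the database
that the variant produces.

We turn to recursive views. We use the classes $\Sigma^0_n$, $\Pi^0_n$ of
the arithmetical hierarchy and $\Sigma^1_n$, $\Pi^1_n$ of the analytical
hierarchy \cite{Rog67}. For such a class $\Gamma$, a set $Q$ belongs to
the \emph{truth-table closure} $\ttc(\Gamma)$ if there are a set
$L\in\Gamma$ and an algorithm that maps each input $x$ to a propositional
combination of statements ``$y\in L$'' that is true exactly when $x\in Q$.
A class and its dual have the same truth-table closure. For all these
classes, completeness refers to computable many-one reductions.

\begin{theorem}\label{th:rec}
For every $\eta$ and every view of the kind named in a row of the table,
the existence of an update of the kind named in a column belongs to the
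class shown.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\setlength{\tabcolsep}{7pt}
\begin{tabular}{l|ccc}
 & & relevant & constrained\\[-3pt]
view & (weak) repair & (weak) repair & (weak) repair\\ \hline
Horn       & $\Sigma^0_1$ & $\Pi^0_1$ & $\ttc(\Pi^0_1)$\\
stratified & $\Sigma^0_1$ & $\Pi^1_1$ & $\ttc(\Pi^1_1)$\\
arbitrary  & $\Sigma^0_1$ & $\Pi^1_2$ & $\ttc(\Pi^1_2)$
\end{tabular}
\end{center}
For each row there is one view of that kind, without built-ins, for which
all problems in the row are complete for their classes when $\eta$
consists of the functional dependency
\begin{equation}\label{eq:fd}
\forall X,Y,T,Y',T'\,(e(X,Y,T)\land e(X,Y',T')\rightarrow Y=Y').
\end{equation}
\eop
\end{theorem}

Already for Horn views, then, the three problems are unsolvable in
different ways. One can enumerate the instances that have a repair, and
the instances that have no relevant repair. For constrained repairs,
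neither the positive nor the negative instances can be enumerated. The
proof also shows that the co-NP bound of \cite[Proposition 4]{CTTZ12} does
not extend to recursive views.

\begin{corollary}\label{cor:false}
For some Horn view $P$ and $\eta$ consisting of (\ref{eq:fd}), it is
$\Pi^0_1$-complete to decide whether a definite fact is false in a
consistent deductive database $\tup{\I,\eta,P}$.\eop
\end{corollary}

Our last result shows that the single constraint matters for relevant and
constrained repairs.

\begin{proposition}\label{pr:noic}
If $\eta=\emptyset$ and $P$ is a Horn view without built-ins, possibly
recursive, then the existence of a relevant (weak) repair is in NP, and
the existence of a constrained (weak) repair is in $\Sigma^P_2$.\eop
\end{proposition}

The requests in our reductions mention base facts, some of them with
nulls. This is only a convenience. One can add to the view a rule for each
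projection of each base predicate, and replace a requested base fact by
its projection on the non-null positions. That changes neither the weak
repairs nor the relevant constants. Thus, the lower bounds also hold for
requests made of definite derived facts.

\section{Discussion and conclusion}\label{sec:disc}

We closed the gap left in \cite{CTTZ12} for acyclic Horn views, and
classified the repair-existence problems for Horn, stratified and
arbitrary views. Three ideas in our proofs come from that paper: shrinking
a world to a small set of constants, using the request to protect the
encoding of an instance, and using relevance to force nulls into a repair.
Lemma \ref{lem:freeze} takes the last two further. It shows that a finite
request can make every relevant weak repair retain an uncountable family
of infinite relations among its possibilities.

The closest later work is by the same authors \cite{CTTZ14}. They carried
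constrainedness over to abduction, and proved that the existence of a
constrained explanation is $\Sigma^P_2$-complete for fixed stratified
programs. That setting has no nulls, and only a fresh constant may be
substituted. Our reductions use nulls, and they use the freedom, granted
in \cite{CTTZ12}, to substitute a constant that is already present.
Caroprese and Zumpano \cite{CZ19} extended constrained explanations to
indefinite theories. More recently, Comer and Tannen \cite{CT26} showed
that a smallest update adding one tuple to a fixed semi-positive Datalog
view can be found in polynomial time. Their databases have neither nulls
nor constraints.

It has long been known that recursion combined with constraints leads to
undecidability. Levy and Sagiv \cite{LS95} showed this for semantic query
optimization under constraints with order atoms or negation, and Calvanese
and Rosati \cite{CR03} for query answering under keys and foreign keys.
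Corollary \ref{cor:false} and the first column of Theorem \ref{th:rec} are
instances of that phenomenon. The link between answer sets over infinite
domains and the analytical hierarchy is also known \cite{Sch95}. What the
other two columns add is that the hardness survives when the database may
be rewritten by any relevant update, and that constrainedness contributes
exactly a truth-table closure. Proposition \ref{pr:noic} uses the naive
evaluation of Imieli\'nski and Lipski \cite{IL84}.

Some questions remain. We have not located the problems for acyclic views
with negation, and we have not considered constraints with existential
quantifiers in their consequents. It would also be useful to find classes
of recursive views for which the existence of constrained repairs stays
decidable under functional dependencies and requests that are not
positive.

\newpage
\section*{Appendix}

\paragraph{Auxiliary results.}
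Let $r\geq1$ bound the arities of the base predicates. The first lemma is
a form of the small-world argument of \cite{CTTZ12}.

\begin{lemma}\label{lem:small}
Let $W$ be a world of $\tup{\tup{D,E},\eta}$ and $F$ a finite subset of
$W$. There is a finite world $W'$ with $F\subseteq W'\subseteq W$ that has
at most $r(|D|+|F|)$ constants not appearing in $\eta$.
\end{lemma}

\pf Choose in $W$ an instance of each fact in $D$. Let $K$ consist of the
constants of these instances, of $F$ and of $\eta$, and let $W'$ be the
set of facts of $W$ over $K$. Then $W'$ is a world of $\tup{D,E}$. For a
constraint (\ref{eq:ic}), keep the values of $X$ that witness it in $W$.
If some values of $Y$ make the antecedent true in $W'$, all variables have
their values in $K$. Some $B_j$ is then true in $W$ and, being an atom
over $K$, also in $W'$.\eop

\begin{lemma}\label{lem:order}
Let $W$ be a world of $\tup{\J,\eta}$, and let $K\subseteq\Np$ contain the
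non-null constants of $\J$, $W$, $\eta$, $P$ and $\RS$. Let $h:K\to\Np$ be
strictly increasing and fix the constants of $\eta$, $P$ and $\RS$, and
put $h(\bot)=\bot$. If $K=\Np$ or $W$ is finite, then $h(W)$ is a world of
$\tup{h(\J),\eta}$, and it is good if and only if $W$ is.
\end{lemma}

\pf The map $h$ preserves and reflects $\preceq$, $=$ and $\leq$. Hence,
$h(W)$ is a world of $h(\J)$. An assignment that makes the antecedent of a
constraint true in $h(W)$ is the image of one that makes it true in $W$.
This settles constraints with empty $X$. If $K=\Np$, it also settles the
others, as we can use the images of the witnesses for $X$. If $W$ is
finite and $X$ is not empty, witnesses that do not occur in $h(W)$ make
the antecedent false. Finally, by safety, the answer sets of $P\cup h(W)$
are the images of those of $P\cup W$.\eop

\smallskip
In particular, if $m$ is the largest constant in an input, $\eta$ and $P$,
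the constants above $m$ in a finite world can be taken to be
$m+1,m+2,\ldots$. So, for $F$ of polynomial cardinality, the worlds given
by Lemma \ref{lem:small} can be taken to have polynomial size. Part (1) of
the next lemma is essentially Theorem 1 and Propositions 3--5 of
\cite{CTTZ12}.

\begin{lemma}\label{lem:check}
Deciding, given $\I$, $\RS$ and $U$, whether $U$ is a weak repair is
(1)~in $\Delta^P_2$ if $P$ is acyclic and Horn, or if $P$ is Horn and
$\RS$ is positive; (2)~in $\Pi^0_1$ if $P$ is Horn; (3)~in $\Pi^1_1$ if
$P$ is stratified; and (4)~in $\Pi^1_2$ in general.
\end{lemma}

\pf By the remark above, the consistency of $\tup{\I\circ U,\eta}$ is in
NP. Let $P$ be Horn, and let $W$ be a world that is not good. If a fact of
$\RS_t$ fails in the least model of $P\cup W$, it fails for all subsets of
$W$, and we apply Lemma \ref{lem:small} with $F=\emptyset$. If a fact of
$\RS_f$ holds there, we apply the lemma to the finite set $F$ of base
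facts used to derive one of its instances. For acyclic $P$, $|F|$ is
bounded by a constant. In both cases we get a finite world that is not
good, and (1) and (2) follow.

The relations ``$W$ is a world of $\tup{\I\circ U,\eta}$'' and ``$M$ is an
answer set of $P\cup W$'' are arithmetical in the sets $W$ and $M$. Thus,
it is a $\Pi^1_1$ statement that every answer set for every world
satisfies the request. That every world has an answer set is automatic for
stratified $P$, and is a $\Pi^1_2$ statement in general.\eop

\smallskip
An update may have infinitely many variants, and $\sqsubseteq$ refers to
infinitely many facts. Because of $\leq$, new constants are not
interchangeable. The next two lemmas deal with this. In both,
$\I=\tup{D,E}$ and $C$ is the set of non-null relevant constants.

\begin{lemma}\label{lem:variant}
Let $U$ be a relevant update, $m=\max(C\cup\{0\})$ and
$\ell=r(|D|+|U|)$. If some variant of $U$ is a weak repair, then so is a
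variant in which the substituted constant is $\bot$ or at most $m+\ell+1$.
\end{lemma}

\pf Let $c=m+\ell+1$. Suppose that substituting $b>c$ gives a weak repair
$U_b$, and let $U_c$ be the update with $c$ in the same places. By Lemma
\ref{lem:small}, $\tup{\I\circ U_b,\eta}$ has a finite world with at most
$\ell$ constants strictly between $m$ and $b$. Hence, there is a strictly
increasing map, defined on the constants of that world and on
$1,\ldots,m,b$, that fixes $1,\ldots,m$ and sends $b$ to $c$. By Lemma
\ref{lem:order}, $\tup{\I\circ U_c,\eta}$ is consistent.

Now let $h(i)=i$ for $i\leq m$, and $h(i)=i+b-c$ for $i>m$. For each world
$W$ of $\tup{\I\circ U_c,\eta}$, Lemma \ref{lem:order} shows that $h(W)$
is a world of $\tup{\I\circ U_b,\eta}$. So, $h(W)$ is good, and then so is
$W$.\eop

\begin{lemma}\label{lem:compare}
For relevant weak repairs $U$ and $V$, whether $U\sqsubseteq V$ can be
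decided in polynomial time with an NP oracle.
\end{lemma}

\pf Let $\ell=r(|D|+|U|+|V|+1)$, and let $\J$ be $\I$, $\I\circ U$ or
$\I\circ V$. The value of a base fact $a$ in $\tup{\J,\eta}$ is determined
by whether $a$ holds in some world and whether it fails in some world. By
Lemma \ref{lem:small}, for both questions it is enough to consider finite
worlds with at most $\ell$ constants outside $C$. So, both are in NP. It
remains to show that polynomially many facts $a$ suffice.

The constants of $C$ and $a$ cut the rest of $\Np$ into intervals, some
possibly empty. Let $h$ be a strictly increasing map on these constants
that fixes $C$, and suppose that corresponding intervals for $a$ and
$h(a)$ have the same size or both have at least $\ell$ elements. Then $h$
and $h^{-1}$ extend to strictly increasing maps on any $\ell$ further
constants. By Lemma \ref{lem:order}, $a$ and $h(a)$ have the same value in
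each $\tup{\J,\eta}$.

Between any two consecutive elements of $C\cup\{0\}$, and also above the
last one, select a largest interval. Shrink each other interval there that
has more than $\ell$ elements to $\ell$ elements, and give the surplus to
the selected one. This defines a map $h$ as above such that each non-null
constant of $h(a)$ is within distance $r(\ell+1)$ of $C\cup\{0\}$. There
are polynomially many facts with this property.\eop

\smallskip
In our reductions, $\eta$ mentions only one base predicate. We call the
other base predicates \emph{free}. The \emph{$p$-part} of a world is the
set of its facts with predicate $p$. For such $\eta$, the conditions on a
world concern each part separately, so parts of different worlds can be
combined. Moreover, adding to a world an admitted fact with a free
predicate gives a world.

\begin{lemma}\label{lem:free}
Let $p$ be a free predicate.
\begin{enumerate}
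\item If $\tup{\tup{D,E},\eta}$ is consistent and each of its worlds meets
a finite set $F$ of definite $p$-facts, then $D$ meets $F$.
\item If $\I$ contains no $p$-facts, a constrained weak repair contains no
action deleting a $p$-fact that has a non-null constant.
\end{enumerate}
\end{lemma}

\pf (1) Suppose $D\cap F=\emptyset$. We give each $p$-fact $d\in D$ an
admitted instance outside $F$; these instances form the $p$-part of a
world that avoids $F$. If $d$ has an instance in $D$, we take it.
Otherwise, $d$ is not definite and, by consistency, it has an instance
that is not an instance of any exception. So, no exception $x$ satisfies
$x\preceq d$. Replace the nulls of $d$ with a constant that occurs neither
in $E$ nor in $F$, and call the result $g$. Then $g\notin F$. Also, $g$ is
admitted, since $x\preceq g$ would imply $x\preceq d$ for $x\in E$.

(2) Such an action has no effect. Putting a new constant in it gives a
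variant that produces the same database.\eop

\medskip
\noindent\textbf{Theorem \ref{th:sigma3}.}
\emph{The existence of a constrained (weak) repair is in $\Sigma^P_3$ for
acyclic Horn views, and for Horn views with positive requests. It is
$\Sigma^P_3$-hard for some acyclic Horn view without built-ins and the
constraint (\ref{eq:dom}), even for empty $\I$ and positive requests.}

\pf (Membership) Relevant updates have polynomial size. We guess one, $U$,
and check that it is a weak repair (Lemma \ref{lem:check}). By Lemmas
\ref{lem:check} and \ref{lem:variant}, one call to a $\Sigma^P_2$ oracle
tells us whether some variant of $U$ is a weak repair. For constrained
repairs, a second call tells us whether some relevant weak repair $V$
satisfies $V\sqsubset U$ (Lemmas \ref{lem:check} and \ref{lem:compare}).

\smallskip
\noindent(Hardness) Deciding the truth of
$\Phi=\exists X\forall Y\exists Z\,\varphi$, with $\varphi$ in 3-CNF, is
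$\Sigma^P_3$-complete \cite{Sto76}. We may assume that $Z\neq\emptyset$
and that $Y$ contains a variable $y_0$ that does not occur in $\varphi$.
We identify the variables with distinct integers greater than $2$, and the
two truth values with $1$ and $2$.

The base predicates are $\p{pick}$, $\p{sw}$, $\p{val}$ and $\p{cl}$. The
only constraint is (\ref{eq:dom}), and $P$ consists of the rules:
\begin{enumerate}
\item $\p{okx}(A)\lra\p{pick}(A,1,2)$
\item $\p{okx}(A)\lra\p{pick}(A,2,1)$
\item $\p{oky}(A)\lra\p{sw}(A,1)$
\item $\p{oky}(A)\lra\p{sw}(A,2),\p{viol}$
\item $\p{has}(A,V)\lra\p{pick}(A,V,V')$
\item $\p{has}(A,V)\lra\p{sw}(A,V)$
\item $\p{has}(A,V)\lra\p{val}(A,V)$
\item $\p{viol}\lra\p{cl}(A_1,V_1,A_2,V_2,A_3,V_3),$
$\p{has}(A_1,V_1),$ $\p{has}(A_2,V_2),$ $\p{has}(A_3,V_3)$.
\end{enumerate}
For each clause of $\varphi$, let the set $\p{Cl}$ contain the fact
$\p{cl}(a_1,v_1,a_2,v_2,a_3,v_3)$, where $a_i$ is the variable of the
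$i$th literal and $v_i$ is the value that makes this literal false. We set
$\I=\tup{\emptyset,\emptyset}$, $\RS_f=\emptyset$ and
\[
\RS_t=\p{Cl}\cup\{\p{okx}(x)\mid x\in X\}\cup\{\p{oky}(y)\mid y\in Y\}
\cup\{\p{val}(z,\bot)\mid z\in Z\}.
\]
By Lemma \ref{lem:free}(1), the following holds.
\begin{quote}
$(*)$ Every weak repair inserts into $D$ all of $\p{Cl}$, at least one of
$\p{pick}(x,1,2)$ and $\p{pick}(x,2,1)$ for each $x\in X$, and at least
one of $\p{sw}(y,1)$ and $\p{sw}(y,2)$ for each $y\in Y$.
\end{quote}
We show that there is a constrained repair if $\Phi$ is true, and no
constrained weak repair if $\Phi$ is false. This proves both hardness
claims.

\smallskip
\noindent($\Phi$ is true) Let $\sigma:X\to\{1,2\}$ be a witnessing
assignment. Let $U$ insert into $D$ the facts of $\p{Cl}$ and the facts
\[
\p{pick}(x,\sigma(x),3-\sigma(x)),\quad \p{sw}(y,1),\quad
\p{val}(z,\bot)\qquad(x\in X,\ y\in Y,\ z\in Z).
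\]
The worlds of $\tup{\I\circ U,\eta}$ consist of the inserted definite
facts and, for each $z\in Z$, one or both of $\p{val}(z,1)$ and
$\p{val}(z,2)$. So, $U$ is a relevant weak repair.

To see that $U$ is minimal, let $V\sqsubseteq U$ be a relevant weak
repair. All facts are false in $\I$, so $v_V(a)\leq v_U(a)$ for each base
fact $a$. In particular, facts that are false after $U$ are false after
$V$. With $(*)$, this shows that $V$ inserts into $D$ all definite facts
that $U$ does. As the facts $\p{val}(z,\bot)$ are requested, all facts
true after $U$ are true after $V$. The facts unknown after $U$ are
$\p{val}(z,i)$ and $\p{val}(\bot,i)$, for $z\in Z$ and $i\in\{1,2\}$. None
of them is true after $V$. Hence, some world of $\tup{\I\circ V,\eta}$
lacks $\p{val}(z,3-i)$, and that world contains $\p{val}(z,i)$. So, none
of them is false after $V$, either. Thus, $v_V=v_U$ and $U\sqsubseteq V$.

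Now suppose that a variant $U'$ of $U$, in which $b$ replaces some
occurrences of $a$, is a weak repair. We determine where these occurrences
can be.
\begin{itemize}
\item None is in a $\p{cl}$-fact. Otherwise, the $\p{cl}$-facts of $U'$
would have fewer occurrences of $a$ than $\p{Cl}$ has, contrary to $(*)$.
\item None is in a fact $\p{val}(z,\bot)$. Otherwise, no $\p{val}$-fact of
$U'$ would have $z$ as its first argument, and some world would contain no
instance of $\p{val}(z,\bot)$.
\item None is the first argument of a $\p{pick}$-fact or an $\p{sw}$-fact.
This follows from $(*)$, as $U$ has only one such fact for each variable.
\item None is another argument of a $\p{pick}$-fact. The last two
arguments differ, so at most one of them changes, and then $(*)$ fails.
\end{itemize}
So, only second arguments of $\p{sw}$-facts change. By $(*)$, $a=1$ and
$b=2$. The $\p{sw}$-facts of $U'$ define an assignment $\tau$ to $Y$ with
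$\tau(y)=2$ for some $y$. Choose an assignment $\rho$ to $Z$ such that
$\sigma$, $\tau$ and $\rho$ satisfy $\varphi$. The definite facts of $U'$
and the facts $\p{val}(z,\rho(z))$ form a world from which $\p{viol}$ is
not derived. Then $\p{oky}(y)$ is not derived, a contradiction. Hence, $U$
is a constrained repair.

\smallskip
\noindent($\Phi$ is false) Suppose that $U$ is a constrained weak repair,
and let $\I\circ U=\tup{D,E}$. Let $\{a,b\}=\{1,2\}$, and let
$T\subseteq Y$ be a non-empty set with $\p{sw}(y,a)\in D$ for all
$y\in T$. We define $U[T,a,b]$ by replacing $a$ with $b$ in the actions
$+\p{sw}(y,a)^D$, $y\in T$, and also in $+\p{sw}(\bot,a)^D$, if $U$
contains that action. By Lemma \ref{lem:free}(2), no contradictory actions
arise, so $U[T,a,b]$ is a variant of $U$.

We claim that the database $\tup{D',E}$ that it produces is consistent
with $\eta$. Only $\p{sw}$-facts have changed, so it is enough to find an
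admitted instance for each $\p{sw}$-fact $d\in D'$. This is clear if $d$
has an instance in $D'$. That covers all definite facts, and the facts
$\p{sw}(\bot,b)$, $\p{sw}(\bot,\bot)$ and $\p{sw}(y,\bot)$ with $y\in T$.
Any other $d$ belongs to $D$ and differs from $\p{sw}(\bot,a)$, so none of
its instances has been removed from $D$. An instance of $d$ admitted by
$\tup{D,E}$ is therefore still admitted. This proves the claim. Moreover,
the $\p{pick}$-, $\p{val}$- and $\p{cl}$-parts of the worlds are the same
as before. Hence, $U[T,a,b]$ is a weak repair as soon as it makes all
facts $\p{oky}(y)$, $y\in Y$, true.

Let $T_2=\{y\in Y\mid\p{sw}(y,2)\in D\}$. If $T_2\neq\emptyset$ then, by
$(*)$, $U[T_2,2,1]$ inserts $\p{sw}(y,1)$ for every $y\in Y$. It is a weak
repair, a contradiction.

So, $T_2=\emptyset$ and $\p{sw}(y,1)\in D$ for every $y\in Y$. By $(*)$,
there is $\sigma:X\to\{1,2\}$ with
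$\p{pick}(x,\sigma(x),3-\sigma(x))\in D$ for all $x\in X$. As $\Phi$ is
false, there is an assignment $\tau$ to $Y$ such that no extension of
$\sigma$ and $\tau$ satisfies $\varphi$. We may take $\tau(y_0)=2$, so
that $T=\tau^{-1}(2)$ is not empty. After $U[T,1,2]$, every world contains
$\p{Cl}$, the $\p{pick}$-facts for $\sigma$ and the facts
$\p{sw}(y,\tau(y))$. By the request and (\ref{eq:dom}), it also contains
the facts $\p{val}(z,\rho(z))$ for some $\rho:Z\to\{1,2\}$. Some clause is
false under $\sigma$, $\tau$ and $\rho$. Thus, $\p{viol}$ is derived, and
so is every $\p{oky}(y)$. Hence, $U[T,1,2]$ is a weak repair, again a
contradiction.\eop

\paragraph{The construction for Theorem \ref{th:rec}.}
We treat the three rows together. Let $\Gamma$ be $\Sigma^0_1$ in the Horn
case, $\Sigma^1_1$ in the stratified case, and $\Sigma^1_2$ in the
arbitrary case. Each of these classes has a complete set, and is closed
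under finite unions and intersections, computable preimages and bounded
number quantifiers \cite{Rog67}. Fix a $\Gamma$-complete set $L$ and a
computable bijection $k\mapsto(H_k,H'_k)$ from $\Np$ onto the pairs of
finite sets of numbers. Put
\[
L_1=\{k\mid H_k\cap L\neq\emptyset\},\qquad
L_2=\{k\mid H'_k\subseteq L\}.
\]
Both sets are in $\Gamma$, and $L_1$ is infinite and $\Gamma$-complete. We
have $k\in L_2\setminus L_1$ exactly when $L$ contains all elements of
$H'_k$ and none of $H_k$. By passing to disjunctive normal form, for each
$Q\in\ttc(\Gamma)$ we can compute from $x$ a finite set $F_x\subseteq\Np$
such that
\begin{equation}\label{eq:dnf}
x\in Q\quad\text{if and only if}\quad
F_x\cap(L_2\setminus L_1)\neq\emptyset.
\end{equation}

We use first-order formulas over $\Np$ with the constant $1$, equality,
the graphs $\p{add}$ and $\p{mul}$ of addition and multiplication, and set
variables $A$ and $B$. They are built with $\land$, $\neg$ and $\exists$.
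There is such a formula $\psi$ for which, for all $k\in\Np$ and
$v\in\{1,2\}$, the condition $k\in L_v$ is equivalent to
\[
\begin{array}{ll}
\psi(k,v)&\quad\text{in the Horn case,}\\
\exists A\;\psi(A,k,v)&\quad\text{in the stratified case,}\\
\exists A\,\forall B\;\psi(A,B,k,v)&\quad\text{in the arbitrary case.}
\end{array}
\]
The last two lines are the standard forms of $\Sigma^1_1$ and $\Sigma^1_2$
relations. In the Horn case, we take $\psi$ to be an existentially
quantified conjunction of atoms. This is possible by the
Davis--Putnam--Robinson--Matiyasevich theorem: every computably enumerable
relation on $\Np$ is a projection of the set of positive solutions of a
polynomial equation with integer coefficients \cite{Dav73}.

In the other two cases, we may assume that a witness $A$, if there is one,
can be chosen with any prescribed least element. To achieve this, replace
each atom $A(t)$ with a formula saying that $A$ has a least element $m$
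and $m+t\in A$. A witness for the new formula yields one for the old
formula, and an old witness $A_0$ yields the new witness
$\{m\}\cup(m+A_0)$ for every $m$.

The base predicates are $e$ (ternary), $\p{sel}$ (binary) and $\p{mode}$
(unary), and $\eta$ consists of (\ref{eq:fd}). The view $P$ has four
groups of rules. The first group defines arithmetic along the relation
$e$:
\[
\begin{array}{l}
\p{num}(1)\lra\\
s(X,Y)\lra e(X,Y,T),\p{num}(Y)\\
\p{num}(X)\lra s(X,Y)\\
\p{eq}(X,X)\lra\p{num}(X)\\
\p{mark}(X)\lra e(X,Y,3),\p{num}(X)\\
\p{add}(X,1,Z)\lra s(Z,X)\\
\p{add}(X,Y,Z)\lra s(Y,Y'),s(Z,Z'),\p{add}(X,Y',Z')\\
\p{mul}(X,1,X)\lra\p{num}(X)\\
\p{mul}(X,Y,Z)\lra s(Y,Y'),\p{mul}(X,Y',Z'),\p{add}(Z',X,Z).
\end{array}
\]
The second group reads the choices made by a repair:
\[
\begin{array}{l}
\p{chosen}\lra\p{sel}(K,J),s(J,K),\p{mode}(1)\\
\p{chosen}\lra\p{sel}(K,J),s(J,K),\p{mode}(2)\\
\p{test}(K,1)\lra\p{sel}(K,J)\\
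\p{test}(K,2)\lra\p{sel}(K,J),\p{mode}(2).
\end{array}
\]
The third group evaluates $\psi$. Let $K$ and $V$ be the free number
variables of $\psi$; we assume they are never quantified. For each
subformula $\chi$, with other free number variables $\bar Z$, there is one
rule with head $[\chi](K,V,\bar Z)$. Its body has a $\p{num}$-atom for
each variable of the head and, in addition:
\begin{itemize}
\item $\chi$ itself, if $\chi$ is an atom, with equality read as $\p{eq}$,
$A(t)$ as $\p{mark}(t)$, and $B(t)$ as $\p{in}(K,V,t)$;
\item the head atoms for $\chi_1$ and $\chi_2$, if
$\chi=\chi_1\land\chi_2$;
\item the head atom for $\chi_1$, if $\chi=\exists Z\,\chi_1$;
\item the head atom for $\chi_1$ preceded by $\mathit{not}$, if
$\chi=\neg\chi_1$.
\end{itemize}
The fourth group depends on the case. In the Horn case, it is the rule
\[
\p{alarm}\lra\p{test}(K,V),[\psi](K,V).
\]
In the other two cases, it contains the rules
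\[
\begin{array}{l}
\p{cont}(Y)\lra s(X,Y)\\
\p{defect}\lra\p{num}(Y),\naf\p{cont}(Y)\\
\p{defect}\lra s(X,Y),s(X',Y),\naf\p{eq}(X,X').
\end{array}
\]
In the stratified case, we add to them
\[
\p{alarm}\lra\p{test}(K,V),[\psi](K,V),\naf\p{defect}.
\]
In the arbitrary case, we add instead
\[
\begin{array}{l}
\p{in}(K,V,X)\lra\p{test}(K,V),\p{num}(X),\naf\p{out}(K,V,X)\\
\p{out}(K,V,X)\lra\p{test}(K,V),\p{num}(X),\naf\p{in}(K,V,X)\\
\p{alarm}\lra\p{test}(K,V),[\psi](K,V),\naf\p{defect},\naf\p{alarm}.
\end{array}
\]
In each case, $P$ is a safe view of the required kind, without built-ins.

Let $N\geq3$. A set of definite $e$-facts is \emph{$N$-regular} if it
satisfies (\ref{eq:fd}), has no fact with first argument $1$, and contains
$e(i+1,i,1)$ for $1\leq i<N$. For $A\subseteq\Np$ with least element
$N+3$, we define the $N$-regular set
\[
G_A=\{e(j,j-1,t_j)\mid j\geq2\},\qquad
t_j=\begin{cases}1&\text{if }j\leq N+1,\\
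3&\text{if }j\in A,\\ 2&\text{otherwise.}\end{cases}
\]
Whenever we write $G_A$, we assume that $\min A=N+3$. Let $W$ be a set of
definite base facts. A \emph{test} of $W$ is a pair $(k,v)$ for which the
second group of rules derives $\p{test}(k,v)$ from $W$. We call $W$
\emph{quiet} if $P\cup W$ has an answer set and none of its answer sets
contains $\p{alarm}$.

\begin{lemma}\label{lem:quiet}
(1) If the $e$-part of $W$ is $N$-regular and each test $(k,v)$ of $W$
satisfies $k\leq N$ and $k\notin L_v$, then $W$ is quiet.
(2) If $v\in\{1,2\}$ and $k\in L_v$, there is a set $A$ such that no $W$
that has the $e$-part $G_A$ and the test $(k,v)$ is quiet.
\end{lemma}

\pf Let the $e$-part of $W$ be $N$-regular. Call $c$ a \emph{numeral} if
$\p{num}(c)$ is derived. The first two arguments of $e$ define a partial
function that is undefined on $1$, and the numerals are the constants from
which its iteration reaches $1$. So, each numeral $c$ has a unique value
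$|c|$, where $|1|=1$ and $|c|=|d|+1$ whenever $s(c,d)$ is derived. We have
$|i|=i$ for $i\leq N$. For $G_A$, we have $|i|=i$ for all $i$, and
$\p{mark}$ defines $A$.

By induction on derivations, derived $\p{eq}$-, $\p{add}$- and
$\p{mul}$-facts have numerals as arguments and are correct statements
about their values. If $|\cdot|$ is a bijection onto $\Np$, then all
correct statements of these forms are derived, by induction on the value
of the second argument. In that case, by induction on $\chi$, the
predicate $[\chi]$ defines the same relation as $\chi$, with $A$ and $B$
given by $\p{mark}$ and $\p{in}$. In the two cases with negation,
$\p{defect}$ is absent exactly when each numeral has exactly one
successor, that is, when $|\cdot|$ is a bijection onto $\Np$.

\emph{The Horn case.} Since $\psi$ has no negation, a derived fact
$[\psi](k,v)$ implies $\psi(|k|,|v|)$. For $k\leq N$ and $v\in\{1,2\}$,
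this means $k\in L_v$, and (1) follows. If $k\in L_v$, then $[\psi](k,v)$
is derived from every $G_A$, and (2) follows.

\emph{The stratified case.} There is exactly one answer set. If it
contains $\p{alarm}$, it does not contain $\p{defect}$, and the values of
the marked numerals form a witness for $|k|\in L_v$, for some test
$(k,v)$. This gives (1). For (2), take a witness $A$ for $k\in L_v$ with
least element $N+3$.

\emph{The arbitrary case.} Omit the rule for $\p{alarm}$ for a moment. The
rules for $\p{in}$ and $\p{out}$ depend only on predicates defined by Horn
rules, and the rules that depend on them are stratified. By the splitting
theorem \cite{LT94}, answer sets can be computed layer by layer. Thus,
there is exactly one for each way of choosing a set $B_{k,v}$ of numerals
for every test $(k,v)$. The omitted rule removes those answer sets that do
not contain $\p{defect}$ and contain $[\psi](k,v)$ for some test $(k,v)$.
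It creates no new ones, and no answer set contains $\p{alarm}$. For (1),
if $\p{defect}$ is derived, nothing is removed. Otherwise, let $A$ be the
set of values of marked numerals. For each test $(k,v)$ we have
$k\notin L_v$, so we can choose $B_{k,v}$ to make $\psi$ false. The
resulting answer set survives. For (2), take a witness $A$ for $k\in L_v$
with least element $N+3$. Then no answer set survives.\eop

\smallskip
We now define the instances. Given a finite set $F\subseteq\Np$, choose
$N\geq3$ larger than all its elements. A fact is \emph{bounded} if its
constants belong to $\{\bot,1,\ldots,N\}$. Let
\[
D_N=\{e(i+1,i,1)\mid1\leq i<N\}\cup
\{e(\bot,N,1),\ e(\bot,\bot,2),\ e(\bot,\bot,3)\},
\]
and let $E_N$ consist of the bounded $e$-facts $a$ such that $a\preceq d$
for no $d\in D_N$. We set $\I_N=\tup{D_N,E_N}$, and define the request
$\RS^F$ by
\begin{align*}
\RS^F_t&=D_N\cup\{\p{chosen}\},\\
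\RS^F_f&=E_N\cup\{\p{alarm}\}\cup
\{\p{sel}(k,\bot)\mid 1\leq k\leq N,\ k\notin F\}.
\end{align*}
The relevant constants are $\bot,1,\ldots,N$. For a definite fact $g$, let
$g^\circ$ be the result of replacing all constants above $N$ with $\bot$.
For a bounded fact $a$, we have $a\preceq g$ if and only if
$a\preceq g^\circ$. Hence, whether a database of bounded facts admits $g$
depends on $g^\circ$ only.

Distinct members of $D_N$ are incomparable under $\preceq$, and
$\{g^\circ\mid g\in G_A\}=D_N$ for every $A$. It follows that each $G_A$
is a world of $\tup{\I_N,\eta}$. In every world of $\tup{\I_N,\eta}$, all
facts of $D_N$ and no facts of $E_N$ hold. As $e(1,\bot,\bot)\in E_N$, any
set of $e$-facts with this property that satisfies (\ref{eq:fd}) is
$N$-regular. The next two lemmas refer to $\tup{\I_N,\eta,P}$ and $\RS^F$.

\begin{lemma}\label{lem:freeze}
If $U$ is a relevant weak repair, then each $G_A$ is the $e$-part of a
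world of $\tup{\I_N\circ U,\eta}$.
\end{lemma}

\pf Let $\J=\I_N\circ U=\tup{D,E}$. All its facts are bounded. Fix a world
$W$ of $\tup{\J,\eta}$. Since $W$ is good, each bounded $e$-fact that
holds in $W$ lies below a member of $D_N$.

Let $d\in D_N$. As $d$ is requested, it has an instance $g\in W$. The fact
$g^\circ$ holds in $W$, so $d\preceq g^\circ\preceq d'$ for some
$d'\in D_N$. By incomparability, $g^\circ=d$. Thus, $\J$ admits one
definite fact $g$ with $g^\circ=d$, and hence all of them. So, $\J$ admits
every fact of $G_A$.

Next, each $e$-fact of $D$ holds in $W$. Therefore, it lies below a member
of $D_N$ and has an instance in $G_A$. As $G_A$ satisfies (\ref{eq:fd}),
it can replace the $e$-part of $W$.\eop

\begin{lemma}\label{lem:select}
(1) If $F\setminus L_1\neq\emptyset$, there is a relevant repair.
Otherwise, there is no relevant weak repair.
(2) If $F\cap(L_2\setminus L_1)\neq\emptyset$, there is a constrained
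repair. Otherwise, there is no constrained weak repair.
\end{lemma}

\pf (Existence) Let $k\in F\setminus L_1$ and
\[
U=\{+\p{sel}(k,k+1)^D,\ +\p{mode}(1)^D\}.
\]
This update is relevant. The worlds after $U$ are those of
$\tup{\I_N,\eta}$ extended with the two inserted facts. Each of them
derives $\p{chosen}$ and has $(k,1)$ as its only test. By Lemma
\ref{lem:quiet}(1), $U$ is a weak repair.

Let $V\sqsubseteq U$ be a relevant weak repair. Since $U$ changes the
value of no $e$-fact, neither does $V$. All definite $\p{sel}$- and
$\p{mode}$-facts other than the two inserted ones are false before and
after $U$, hence also after $V$. As $\p{chosen}$ is requested, both
inserted facts belong to every world after $V$. So, $v_V=v_U$, and $U$ is
a relevant repair.

Assume also that $k\in L_2$, and consider a variant of $U$. If the
$\p{sel}$-fact has changed, then exactly one of its arguments has, because
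$k\neq k+1$. The new fact has an instance $\p{sel}(c,d)$ with $d\neq c+1$.
There is a world with $e$-part $G_A$ in which this is the only
$\p{sel}$-fact, and it does not derive $\p{chosen}$. Otherwise, only
$\p{mode}(1)$ has changed, say to $\p{mode}(b)$. If $b\neq2$, some world
contains neither $\p{mode}(1)$ nor $\p{mode}(2)$, and again $\p{chosen}$
is not derived. If $b=2$, every world has the test $(k,2)$, and one of
them is not quiet by Lemma \ref{lem:quiet}(2). Thus, $U$ is constrained.

\smallskip
\noindent(Non-existence) Let $U$ be a relevant weak repair,
$\J=\I_N\circ U$, and
\[
T=\{k\in\Np\mid\J\text{ admits }\p{sel}(k,j)\text{ for some }j\}.
\]
As $\p{chosen}$ is requested, $T\neq\emptyset$. By Lemma \ref{lem:freeze},
and since $\p{sel}$ is free, for every $k\in T$ and every $A$ some world
of $\tup{\J,\eta}$ has the $e$-part $G_A$ and the test $(k,1)$. All worlds
are quiet, so $T\cap L_1=\emptyset$ by Lemma \ref{lem:quiet}(2). If $T$
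contained a number above $N$, it would contain all of them, because the
facts of $\J$ are bounded. That is impossible, as $L_1$ is infinite. The
$\p{sel}$-facts in $\RS^F_f$ now give
$\emptyset\neq T\subseteq F\setminus L_1$. This completes the proof of
(1).

Suppose that $U$ is constrained but $F\cap(L_2\setminus L_1)=\emptyset$.
Then $T$ is disjoint from $L_1\cup L_2$. Every world contains
$\p{mode}(1)$ or $\p{mode}(2)$. By Lemma \ref{lem:free}(1), $U$ contains
$+\p{mode}(v)^D$ for some $v\in\{1,2\}$. Let $U'$ have
$+\p{mode}(3-v)^D$ in its place. By Lemma \ref{lem:free}(2), $U'$ is an
update, and so it is a variant of $U$. The only indefinite $\p{mode}$-fact
is $\p{mode}(\bot)$, and $\p{mode}(3-v)$ is an instance of it. Hence,
$\tup{\I_N\circ U',\eta}$ is consistent.

Let $W'$ be one of its worlds. The $e$- and $\p{sel}$-parts of $W'$ are
those of a world of $\tup{\J,\eta}$. So, $W'$ meets the requests on $e$
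and $\p{sel}$ and, as it contains $\p{mode}(3-v)$, it derives
$\p{chosen}$. Its $e$-part is $N$-regular and its tests belong to
$T\times\{1,2\}$. By Lemma \ref{lem:quiet}(1), $W'$ is quiet. Thus, $U'$
is a weak repair, a contradiction.\eop

\medskip
\noindent\textbf{Theorem \ref{th:rec}.}
\emph{For Horn, stratified and arbitrary views, the existence of a (weak)
repair is in $\Sigma^0_1$; that of a relevant (weak) repair is in
$\Pi^0_1$, $\Pi^1_1$ and $\Pi^1_2$, respectively; and that of a
constrained (weak) repair is in the truth-table closures of these classes.
For each kind of view, one view without built-ins and the constraint
(\ref{eq:fd}) make all these problems complete.}

\pf (Membership) If there is a weak repair then, by Lemma \ref{lem:small},
some finite set $W$ of definite base facts satisfies $\eta$ and is good.
Conversely, given such a set, the update that turns $\I$ into
$\tup{W,\emptyset}$ is a weak repair, since $W$ is the only world of that
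database. Both conditions on a finite $W$ are decidable. This gives the
first column.

The relevant updates form a finite set that can be computed from the
input. So, the second column follows from Lemma \ref{lem:check}. By Lemma
\ref{lem:variant}, only a finite computable set of variants of each
relevant update needs to be considered. The procedure of Lemma
\ref{lem:compare} halts on every pair of relevant updates, and it decides
$\sqsubseteq$ on those that are weak repairs. Hence, the existence of a
constrained (weak) repair is a computable propositional combination of
statements ``$V$ is a weak repair.'' With Lemma \ref{lem:check}, this
gives the third column.

\smallskip
\noindent(Hardness) By Lemma \ref{lem:select}(1), the instance for
$F=\{k\}$ has a relevant (weak) repair if and only if $k\notin L_1$. As
$L_1$ is $\Gamma$-complete, this gives the second column. By Lemma
\ref{lem:select}(2) and (\ref{eq:dnf}), the instance for $F_x$ has a
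constrained (weak) repair if and only if $x\in Q$. This gives the third
column.

For the first column, we start with the Horn case. Given $k$, let
$N=\max(k,3)$, let $\I$ be empty, and set
\[
\RS_t=\{e(i+1,i,1)\mid1\leq i<N\}\cup\{[\psi](k,1)\},\qquad
\RS_f=\{e(1,\bot,\bot)\}.
\]
If there is a weak repair, $[\psi](k,1)$ is derived from an $N$-regular
set. Then $k\in L_1$, by the proof of Lemma \ref{lem:quiet}. Conversely,
if $k\in L_1$, then $[\psi](k,1)$ is derived from $G_A$. So, all of
$\RS_t$ is derived from a finite subset of $G_A$, and inserting that
subset is a weak repair. Thus, the problem is $\Sigma^0_1$-hard.

In the other two cases, we add to $P$ the third group of rules of the Horn
case, with the predicates $[\chi]$ renamed. No other rule depends on these
predicates, so the reductions for the second and third columns are not
affected. The reduction just given then applies. Indeed, the subset of
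$G_A$ inserted there has no tests, so it has an answer set by Lemma
\ref{lem:quiet}(1).\eop

\medskip
\noindent\textbf{Corollary \ref{cor:false}.}
\emph{For some Horn view and the constraint (\ref{eq:fd}), the falsity of
a definite fact in a consistent deductive database is $\Pi^0_1$-complete.}

\pf By Lemma \ref{lem:small}, a fact that is derived from some world is
derived from a finite one. So, the problem is in $\Pi^0_1$. For hardness,
take the view of the Horn case and $N=\max(k,3)$. All worlds of
$\tup{\I_N,\eta}$ are $N$-regular, and they include the sets $G_A$. By the
proof of Lemma \ref{lem:quiet}, $[\psi](k,1)$ is false in
$\tup{\I_N,\eta,P}$ if and only if $k\notin L_1$.\eop

\medskip
\noindent\textbf{Proposition \ref{pr:noic}.}
\emph{For $\eta=\emptyset$ and a Horn view without built-ins, the
existence of a relevant (weak) repair is in NP, and that of a constrained
(weak) repair is in $\Sigma^P_2$.}

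\pf Let $\J=\tup{D,E}$, and let $C$ be the set of non-null constants of
$\J$, $P$ and $\RS$. Let $W_0$ consist of the definite facts of $D$ and of
one instance of each $d\in D$ that has no instance in $D$, where all
occurrences of nulls are replaced with pairwise distinct constants outside
$C$. As in the proof of Lemma \ref{lem:free}(1), $\J$ has a world if and
only if $W_0$ is one. Assume that it is. For every world $W$, some map on
constants that fixes $C$ sends $W_0$ into $W$.

Fix $c\in\Np\setminus C$, and let $W_1$ be the set of admitted facts over
$C\cup\{c\}$. Sending all constants outside $C$ to $c$ preserves
admission, and so it maps every world into $W_1$. In particular, $W_1$ is
a world.

Maps that fix $C$ preserve derivations in $P$. Therefore, all worlds are
good if and only if all facts of $\RS_t$ hold in the least model of
$P\cup W_0$ and no fact of $\RS_f$ holds in the least model of
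$P\cup W_1$. So, weak repairs can be recognized in polynomial time, which
gives the NP bound.

The truth value of a base fact can be computed in the same way, after its
constants are added to $C$. For relevant updates, it is invariant under
permutations of the constants that are not relevant. Hence, $\sqsubseteq$
can be tested on polynomially many facts, in polynomial time. The
membership algorithm of Theorem \ref{th:sigma3} now needs only an NP
oracle, which gives the $\Sigma^P_2$ bound.\eop

\end{document}
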